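\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage{fullpage}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\mh}{\mathrm{mh}}
\newcommand{\plog}{\operatorname{polylog}}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Depth is Not Important: Trap-free Markov Chain \\ Importance Sampling in Almost-linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rejection-free Markov chain Monte Carlo sampler cannot be held by one state, but two states can hold it for an arbitrarily long time. We construct an importance tempering scheme that no small set can hold. On a discrete space with at most $N$ neighbors per state, it simulates a Metropolis--Hastings path exactly, replacing parts of the path by importance weights, and it carries this path out of any set $A$ in $(N|A|)^{1+o(1)}$ expected arithmetic operations. The bound does not depend on the target, the algorithm is not told $A$, and the exponent is optimal. The sampler is essentially never less efficient than Metropolis--Hastings. Up to subpolynomial factors, it also keeps pace with every scheme that jumps out of basins chosen with full knowledge of the target and pays only for reading them.
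\end{abstract}

\section{Introduction}

\subsection{Rejection-free Sampling and Traps}

Given a distribution $\pi$ on a large discrete space, the Metropolis--Hastings (M--H) algorithm explores it by local moves. It slows down whenever it enters a \emph{trap}, a set of states from which every way out is improbable. Rejection-free methods remove the traps that consist of one state. They compute the law of the next accepted move, make that move at once, and record the expected holding time as an importance weight \citep{bkl,ros}. Informed importance tempering (IIT) extends this idea to other weightings of the neighbors \citep{zr,zs}. \citet{lsz} showed that the protection comes almost free. Their MH-IIT algorithm runs M--H and makes a rejection-free move with probability of order $1/N$ per step, where $N$ is the neighborhood size. It leaves any state after $O(N)$ evaluations of $\pi$ on average.

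This protection ends at two states. Take $\pi(i)\propto\epsilon^i$ on the path $\{0,\dots,k\}$. For every balancing function, IIT is the random walk with weight $\epsilon^i$ on the edge $\{i,i+1\}$, so it needs at least $\epsilon^{-(k-1)}$ iterations on average to go from $0$ to $k$. Already for $k=2$ this is unbounded. Can a sampler be protected against all traps at once, paying for their size and not for their depth?

We show that it can. Iteration $t$ of our sampler outputs a weight function $W^{(t)}$, supported near the current state, and we estimate $\pi(f)$ by
\begin{equation}\label{eq:est}
 \hat f_T=\frac{\sum_{t<T}\sum_z W^{(t)}(z)f(z)}{\sum_{t<T}\sum_z W^{(t)}(z)} .
\end{equation}
Each iteration covers a segment of an M--H path, and $W^{(t)}$ stands in for the time spent at each state during that segment. Our main result is that, for every $\pi$ and every set $A$, this path leaves $A$ after $(N|A|)^{1+o(1)}$ expected operations.

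If $A$ is given, one can leave it by solving a linear system \citep{nov}. The difficulty is that $A$ is unknown and the space is too large to preprocess. The natural remedy is to jump repeatedly out of the set of states seen so far. This may require $|A|$ linear systems, which costs quadratic time even with the fastest solvers. We know of no earlier subquadratic guarantee that holds for all targets.

\subsection{Paper Overview}

Section~\ref{sec:alg} describes the sampler and states the escape bound, Theorem~\ref{th:escape}. Its proof has two main parts. The first is a local search that finds a set whose escape resistance is nearly as large as that of any set of a given size; see Section~\ref{sec:search}. The second shows that jumping out of such sets, with sizes drawn at random, is enough to leave every set quickly.

Section~\ref{sec:complexity} proves that \eqref{eq:est} is consistent, bounds its cost-adjusted asymptotic variance, and compares the sampler with all other choices of basins. Section~\ref{sec:disc} discusses related work and limitations. The proofs are in the Appendices.

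\subsection{User's Guide}

The method is meant for targets whose barriers are deep but enclose a moderate number of states. It needs no temperatures, no list of modes and no bound on the size of the traps. Its one parameter $\eta$ is the fraction of extra work allowed per iteration. If memory is limited, one may omit the scales above some power of two $k_{\max}$, and the results then hold for sets of at most $k_{\max}$ states. The method does not help with barriers that enclose exponentially many states. Our results are theoretical, and the constants are large.

\section{Trap-free MCMC via Multiscale Importance Tempering}\label{sec:alg}

\subsection{Exit Jumps}

Let $\cX$ be finite with $|\cX|\ge2$, and let $\pi>0$ be known up to a constant. The neighborhoods $\cN_x$ define a connected undirected graph with degrees at most $N$, where $N\ge3$. Fix a balancing function $h\colon(0,\infty)\to(0,1]$, so that $h(r)=rh(1/r)$. The M--H kernel is $\sP(x,y)=h(\pi(y)/\pi(x))/N$ for $y\in\cN_x$, with the remaining mass at $x$. Beyond the ability to evaluate and simulate $\sP$, we use only its reversibility and the degree bound.

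We count all operations, in exact real arithmetic. Evaluating $\pi$ or $h$, retrieving a neighbor, comparing two states or numbers, drawing a uniform variable, and an arithmetic operation or square root each cost $O(1)$. The unit of cost is one M--H step, together with the random choice that precedes it in Algorithm~\ref{alg:main}. We fix $\eta\in(0,1]$. All constants depend on $\eta$ only.

View $\cX$ as an electrical network with conductances $c(x,y)=\pi(x)\sP(x,y)$. Its Laplacian and energy are
\[
 Lf(x)=\sum_{y\in\cN_x}c(x,y)\{f(x)-f(y)\},\qquad
 \cE(f)=\sum_{\text{edges }\{x,y\}}c(x,y)\{f(x)-f(y)\}^2 .
\]
For $S\subsetneq\cX$, let $G_S$ be the inverse of the $S\times S$ block of $L$, extended by zero. We call $R_S(x)=G_S(x,x)$ the \emph{escape resistance} of $S$ at $x$.

Started at $x\in S$, the M--H chain spends on average $\pi(z)G_S(x,z)$ steps at $z$ before it leaves $S$. Hence it leaves along the edge $(z',y)$, where $z'\in S$ and $y\notin S$, with probability
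\begin{equation}\label{eq:exit}
 G_S(x,z')\,c(z',y).
\end{equation}
By the Markov property, the expected number of steps at $z$ given this exit edge is
\begin{equation}\label{eq:w}
 w(z)=\pi(z)\,\frac{G_S(x,z)\,G_S(z,z')}{G_S(x,z')} .
\end{equation}
Neither formula involves the normalizing constant. For $S=\{x\}$ they give the move of IIT and $N$ times its weight. The next lemma shows that, after $S$ is trimmed slightly, an exact jump has a cost that does not depend on $\pi$.

\begin{lemma}\label{lm:jump}
Let $x\in S_0\subsetneq\cX$ and $n=|S_0|$. In $Nn\plog(Nn)$ expected operations one can
\begin{enumerate}
\item[(i)] find $S$ with $x\in S\subseteq S_0$ and $R_S(x)\ge R_{S_0}(x)/6$;
\item[(ii)] draw an exit edge $(z',y)$ of $S$ exactly from \eqref{eq:exit};
\item[(iii)] generate a function $W$, vanishing off $S$, with $\bbE[W\mid S,z',y]=w$ and
\[
 \cE\big((W-w)/\pi\big)\le\eta\min_{z\in S}G_S(x,z).
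\]
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:jump}. \end{proof}

The difference $W-w$ is a rounding error with mean zero. It may make a weight slightly negative, which affects none of our results.

\subsection{Algorithm}

It remains to choose $S_0$. For a large enough constant $C$, put $\Lambda(v)=\exp\{C(\log v)^{3/5}\}$.

\begin{proposition}\label{prop:search}
Let $x\in\cX$, $k\ge1$ and $v=Nk$. There is a randomized procedure $\textsc{Search}(x,k)$ that uses at most $v\Lambda(v)$ operations and returns a set $S_0$ with $x\in S_0\subsetneq\cX$ and $|S_0|\le k\Lambda(v)$. With probability at least $1/2$,
\[
 R_{S_0}(x)\ge R_A(x)/\Lambda(v)\qquad\text{for all }A\subsetneq\cX\text{ with }|A|\le k .
\]
\end{proposition}
\begin{proof} See Section~\ref{sec:search} and Appendix~\ref{app:search}. \end{proof}

A \emph{jump at scale $j$} is a call of $\textsc{Search}(x,2^j)$ followed by the three steps of Lemma~\ref{lm:jump}. For a constant $C_1$, its expected cost is at most $B_j=N2^j\exp\{C_1(\log(N2^j))^{3/5}\}$. We make such a jump with probability
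\[
 \rho_j=\frac{\eta}{2(j+1)^2B_j},\qquad j=0,1,2,\dots
\]
This defines Algorithm~\ref{alg:main}. Since $\sum_j\rho_jB_j<\eta$, the expected cost of an iteration is at most $1+\eta$ from every state. Only the current state is carried from one iteration to the next.

\begin{algorithm}
\caption{Trap-free importance tempering (TF-IT).}\label{alg:main}
\begin{algorithmic}
\Require Overhead $\eta$, number of iterations $T$, initial state $x^{(0)}$.
\For{$t=0,\dots,T-1$}
\State Select scale $j$ with probability $\rho_j$, and no scale with probability $1-\sum_j\rho_j$.
\If{no scale is selected}
\State Draw $x^{(t+1)}\sim\sP(x^{(t)},\cdot)$, and let $W^{(t)}$ be the indicator function of $x^{(t)}$.
\Else
\State Set $S_0\gets\textsc{Search}(x^{(t)},2^j)$, and generate $S$, $(z',y)$ and $W$ by Lemma~\ref{lm:jump}.
\State Set $x^{(t+1)}\gets y$ and $W^{(t)}\gets W$.
\EndIf
\EndFor
\Ensure Weight functions $W^{(0)},\dots,W^{(T-1)}$.
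\end{algorithmic}
\end{algorithm}

For the analysis, fill in each jump with an M--H path from $x^{(t)}$, conditioned to leave $S$ along the chosen edge. The set $S$ is chosen before this segment, and the exit edge has the correct law. The concatenation $(Y_n)_{n\ge0}$ of all segments is therefore an M--H chain. We have $x^{(t)}=Y_{\tau_t}$ for randomized stopping times $0=\tau_0<\tau_1<\cdots$. For $A\subsetneq\cX$, let
\[
 \zeta_A=\min\{n\colon Y_n\notin A\},\qquad I_A=\#\{t\colon\tau_t<\zeta_A\}.
\]
Thus $I_A$ counts the iterations needed to carry the path out of $A$, including the one during which it leaves. For a large enough constant $C_2$, define
\[
 \psi(v)=v\exp\{C_2(\log v)^{4/5}\}=v^{1+o(1)} .
\]

\begin{theorem}\label{th:escape}
For every target $\pi$, every $A\subsetneq\cX$ and every $x^{(0)}\in A$, we have $\bbE[I_A]\le\psi(N|A|)$. The expected total cost of these iterations is at most $(1+\eta)\psi(N|A|)$.
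\end{theorem}
\begin{proof} See Appendix~\ref{app:escape}. \end{proof}

A set returned by \textsc{Search} need not contain $A$, and one jump need not leave $A$. The proof instead covers $A$ by balls that are small in effective resistance. For each ball there is a scale at which one jump uses up a sizeable part of the time that the path spends at its center. Foster's theorem shows that the sizes $2^j$ required by the different balls add up to at most $|A|\,(N|A|)^{o(1)}$.

\begin{remark}
The exponent $1$ cannot be lowered. Let $A$ be a path of $k$ equally probable states, each with $N-2$ pendant neighbors. Give one pendant state, chosen at random, almost all of the mass, and give the others a probability negligible compared with that of the path. With probability close to one, M--H leaves $A$ by moving to the dominant state. Any algorithm needs order $Nk$ evaluations of $\pi$ to locate that state with constant probability.
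\end{remark}

\begin{remark}
If one counts only evaluations of $\pi$, as \citet{lsz} do, then storing past evaluations already limits the cost of a trap to $O(N|A|)$. Storage does not reduce the running time, which remains unbounded. Theorem~\ref{th:escape} bounds both.
\end{remark}

\section{Fast Trap Search on Discrete Spaces}\label{sec:search}

In this section a network is any finite connected graph with positive conductances and degrees at most $N$. We write $V$ for its vertex set and $\partial S$ for the set of vertices outside $S$ with a neighbor in $S$. We put $R_V(x)=\infty$.

The search builds a set $S$ together with a probability measure $\bar\mu$ such that, for a moderate $D$,
\begin{equation}\label{eq:cert}
 \{f(x)-\bar\mu(f)\}^2\le D\,R_S(x)\,\cE(f)\qquad\text{for all }f .
\end{equation}
Suppose that all atoms of $\bar\mu$ are at most $1/(2k)$. Let $x\in A\subsetneq V$ and $|A|\le k$. The function $f=G_A(x,\cdot)/R_A(x)$ takes values in $[0,1]$, vanishes off $A$, equals $1$ at $x$, and has energy $1/R_A(x)$. So \eqref{eq:cert} gives
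\begin{equation}\label{eq:conseq}
 R_S(x)\ge R_A(x)/(4D).
\end{equation}

Inequality \eqref{eq:cert} is preserved when measures are averaged and when $S$ is enlarged. We can therefore spread mass in small batches, adding a vertex to $S$ once it has received enough. To keep later batches from crossing $S$ again, we replace $S$ by a sparse network of bounded degree.

\begin{lemma}\label{lm:reduce}
Let $H$ be a network on $V$, let $x\in S\subsetneq V$ and $n\ge N|S|$, and let $\lambda\ge C_3\log^2n$ for a large enough constant $C_3$. In $N|S|\plog(n)$ operations, and with failure probability at most $n^{-2}$, one can construct a network $H'$ and a Markov kernel $K$ as follows.

The vertex set of $H'$ is $V'=\{x\}\cup(V\setminus S)\cup U$, where $U$ consists of new vertices. Its edges are the edges of $H$ within $V\setminus S$, together with new edges within $\{x\}\cup\partial S\cup U$. The kernel $K$ goes from $V'$ to $V$, is the identity on $V'\setminus U$, and maps $U$ into $\partial S$. With primes referring to $H'$,
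\begin{enumerate}
\item[(i)] $\sum_{s\in V'}K(s,y)\le\lambda$ for all $y\in V$;
\item[(ii)] $\cE'(Kf)\le\sqrt\lambda\,\cE(f)$ for all $f$ on $V$;
\item[(iii)] $R'_{S'}(x)\le\sqrt\lambda\,R_{S\cup(S'\setminus U)}(x)$ whenever $x\in S'\subsetneq V'$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:search}. \end{proof}

Only the new part of $H'$ is stored. Algorithm~\ref{alg:grow} applies the lemma recursively, with an integer $b\ge2$ as the number of batches.

\begin{algorithm}
\caption{$\textsc{Grow}(H,x,j)$.}\label{alg:grow}
\begin{algorithmic}
\Require Network $H$ on $V$ with conductances $c$, root $x$, level $j\ge0$.
\State If $j=0$, return $S=\{x\}$ and $\mu=c(x,\cdot)/\sum_yc(x,y)$.
\State Set $S\gets\{x\}$ and $\mu\gets0$.
\For{$i=1,\dots,b$}
\State Construct $H'$, $U$ and $K$ from $(H,S)$ by Lemma~\ref{lm:reduce}.
\State Set $(S',\mu')\gets\textsc{Grow}(H',x,j-1)$ and $\mu\gets\mu+\mu'K$.
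\State Set $S\gets S\cup(S'\setminus U)\cup\{y\colon\mu(y)\ge1\}$. If $S=V$, leave the loop.
\EndFor
\Ensure A set $S\ni x$ and a measure $\mu$ on $V\setminus\{x\}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:grow}
Suppose that every use of Lemma~\ref{lm:reduce} succeeds with the same $\lambda\geq 1$. Then the output of $\textsc{Grow}(H,x,j)$ satisfies $|S|\le(j+1)b^j$, and $\mu$ is supported on $S\cup\partial S$. If $S\ne V$, then $\mu$ has total mass $b^j$, its atoms are at most $(2\lambda)^j$, and \eqref{eq:cert} holds with $\bar\mu=\mu/b^j$ and $D=\lambda^j$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:search}. \end{proof}

Each level spreads the mass by a further factor $b/(2\lambda)$ and loses only polylogarithmic factors. Using about $\sqrt{\log v}$ levels gives Proposition~\ref{prop:search}.

\section{Complexity Analysis of Algorithm~\ref{alg:main}}\label{sec:complexity}

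\subsection{Theoretical Results}

Following \citet{lsz}, we measure complexity by $\kappa\sigma^2(f)$. Here $\kappa$ is the stationary expected cost of an iteration and $\sigma^2(f)$ is the asymptotic variance of $\hat f_T$. Let $\sigma^2_\mh(f)$ be the asymptotic variance of the M--H time average. Let $\bar\tau=\lim_t\tau_t/t\ge1$ be the mean number of M--H steps covered by one iteration.

\begin{theorem}\label{th:var}
For every $f\colon\cX\to\mathbb R$, the estimator $\hat f_T$ converges almost surely to $\pi(f)$, and $\sqrt T\{\hat f_T-\pi(f)\}$ converges in law to $N(0,\sigma^2(f))$. Moreover,
\[
 \kappa\,\sigma^2(f)\le\frac{(1+\eta)^2}{\bar\tau}\big\{\sigma^2_\mh(f)+\eta\Var_\pi(f)\big\}.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:complexity}. \end{proof}

So little is lost when there are no traps, and the gain is measured by $\bar\tau$. To assess it, we compare with all ways of choosing basins. A \emph{basin scheme} cuts the M--H path at times $0=s_0<s_1<\cdots$. At time $s_i$ it does one of two things:
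\begin{itemize}
\item it takes a single step, so that $s_{i+1}=s_i+1$; or
\item it names a set $A_i\subsetneq\cX$ containing $Y_{s_i}$, and $s_{i+1}$ is the next time outside $A_i$.
\end{itemize}
The choice may depend on the path up to $s_i$ and on all of $\pi$. We charge the scheme $1$ for a step and $N|A_i|$ for a set, with no charge for finding the set or for linear algebra. Put $\psi_i=1$ in the first case and $\psi_i=\psi(N|A_i|)$ in the second.

\begin{theorem}\label{th:oracle}
For every basin scheme, every initial state and every $n\ge1$, the expected cost for Algorithm~\ref{alg:main} to cover the first $n$ steps of the M--H path is at most
\[
 (1+\eta)\,\bbE\big[\#\{t\colon\tau_t<n\}\big]\le(1+\eta)\,\bbE\sum_{i\colon s_i<n}\psi_i .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:complexity}. \end{proof}

In particular, Algorithm~\ref{alg:main} is within a factor $(Nk)^{o(1)}$ of every scheme whose basins have at most $k$ states. This holds for all $k$ at once. Write $c(A,A^c)$ for the total conductance of the edges leaving $A$, which is the stationary rate of exits from $A$.

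\begin{corollary}\label{co:part}
For every partition $\mathcal A$ of $\cX$ into at least two sets and every $f$,
\[
 \kappa\,\sigma^2(f)\le(1+\eta)^2\big\{\sigma^2_\mh(f)+\eta\Var_\pi(f)\big\}
 \sum_{A\in\mathcal A}\min\big\{\pi(A),\ \psi(N|A|)\,c(A,A^c)\big\}.
\]
\end{corollary}
\begin{proof} See Appendix~\ref{app:complexity}. \end{proof}

\begin{remark}
For the partition into single states, the sum is the cost per M--H step of MH-IIT, up to a factor $N^{o(1)}$. For a general set, $c(A,A^c)\le|A|\max_{y\in\partial A}\pi(y)$. The contribution of a peak is thus bounded in terms of its size and the probabilities around its foot, however high it is.
\end{remark}

\subsection{An Example with Exponentially Many Modes}

Let $\cX=\{0,1\}^p$ with single flips as moves, $N=p$ and $h(r)=1\wedge r$. Split the coordinates into $p/4$ groups of four. Call a state a mode if it is constant on each group, and let $\delta(x)$ be the Hamming distance from $x$ to the nearest of these $2^{p/4}$ modes. Take $\pi(x)\propto e^{-\theta\delta(x)}$ with $\theta\ge0$. This is a toy model of variable selection in which covariates are useful only in complete groups.

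Every flip changes $\delta$ by one, and a state with $\delta=1$ has exactly one neighbor with $\delta=0$. Under any balancing function, IIT moves from $\delta=1$ to $\delta=2$ with probability at most $pe^{-\theta}$. It therefore needs at least $e^\theta/p$ iterations on average to change modes.

Now apply Corollary~\ref{co:part} to the partition into the balls of radius one around the modes and the set $\{\delta\ge2\}$. The groups are independent under $\pi$, so $\pi(\delta\ge2)=O(p^2e^{-2\theta})$. A state with $\delta=2$ has at most four neighbors in the balls, so the total exit rate of the balls is at most $4\pi(\delta=2)/p$. The sum in the corollary is thus at most $p^{3+o(1)}e^{-2\theta}$. The chain on one group has $16$ states and conductances at least of order $e^{-2\theta}$, so the product chain has spectral gap at least of order $e^{-2\theta}/p$. We conclude that
\[
 \kappa\,\sigma^2(f)\le p^{4+o(1)}\,\Var_\pi(f),\qquad\text{uniformly in }\theta\text{ and }f .
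\]

\section{Discussion}\label{sec:disc}

Exact jumps out of a set of states are well known in kinetic Monte Carlo, as the absorbing Markov chain method of \citet{nov} and the path factorization of \citet{ab}. Rules for detecting the sets during the run were proposed by \citet{pfg} and \citet{fl}, among others. Our contribution is a rule with a guarantee that holds for every target and every set. Mixing rare expensive moves into M--H is the idea behind MH-IIT \citep{lsz}, and sharing the budget among geometric scales is reminiscent of the restart strategy of \citet{luby}.

The closest technical work concerns random spanning trees. \citet{km} used Laplacian solvers to shortcut a random walk, and \citet{schild} obtained an almost-linear time algorithm in this way. These methods read the whole graph, and their cost is measured by its size. The covering argument in Appendix~\ref{app:escape} adapts Schild's use of resistance-separated clusters and level sets of potentials. Here the cover appears only in the analysis. Local partitioning algorithms such as that of \citet{acl} do avoid reading the graph, but their cost grows polynomially with the inverse conductance of the trap.

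The recursive rebuilding in Algorithm~\ref{alg:grow} follows a pattern used for dynamic vertex sparsifiers \citep{cghps}. Its rule for adding vertices is suggested by the divisible sandpile \citep{levp}. In Lemma~\ref{lm:jump}, refining probabilities only as far as an exact draw requires is a standard device, also used by \citet{dkprs}. The removal of bias from the weights follows \citet{rg}.

The results have several limitations. We work in exact arithmetic and have not studied numerical stability; a bound on bit operations would depend on the precision of the values of $\pi$. The cost of an iteration has a bounded mean but a heavy tail, unless the scales are capped. Finally, Theorem~\ref{th:oracle} charges a competing scheme for every jump, so it does not cover methods that reuse a stored solution many times. Taking $A_i$ to be the set of states visited so far shows that the path reaches $k$ distinct states at expected cost $O(k\psi(Nk))$. We do not know whether an exact method with reuse can reduce this to $(Nk)^{1+o(1)}$.

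\newpage
\appendix
\begin{center}\LARGE Appendices\end{center}

\section{Electrical Networks and Laplacian Algorithms}\label{app:tools}

We use the following facts; see \citet{lp} for background. Here $S,B\subsetneq V$, and $\cE(\cdot,\cdot)$ is the bilinear form of $\cE$.

\begin{enumerate}
\item[(N1)] $G_S$ is symmetric and increasing in $S$, and $0\le G_S(x,z)\le R_S(z)$. If $f$ vanishes off $S$, then $\cE(G_S(x,\cdot),f)=f(x)$. Hence $f(x)^2\le R_S(x)\cE(f)$, with equality for $f=G_S(x,\cdot)$.

\item[(N2)] Merge $V\setminus S$ into one vertex, the ground. The effective resistance in this network is $d_S(y,u)=R_S(y)-2G_S(y,u)+R_S(u)$. It is a metric, it increases with $S$, and the distance from $y$ to the ground is $R_S(y)$. By (N1), $G_S(y,u)\ge R_S(y)-d_S(y,u)$.

\item[(N3)] We have $\cE(f\wedge g)\le\cE(f)+\cE(g)$, as can be checked edge by edge. By (N1), it follows that $1/R_{S\cap B}(x)\le1/R_S(x)+1/R_B(x)$ for $x\in S\cap B$.

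\item[(N4)] Let $u=G_S(x,\cdot)$ and $g=(u-a)_+\wedge a'$ with $a,a'\ge0$. Then $\cE(g)\le\cE(u,g)=g(x)\le a'$.

\item[(N5)] For $M\subseteq V$, the least energy of an extension of a function on $M$ is the energy of a network on $M$, called the Schur complement. It has the same effective resistances $d$ between vertices of $M$. Foster's theorem states that $\sum_ec(e)d(e)$, summed over the edges of a connected network, is the number of vertices minus one.
\end{enumerate}

We also use three published results. They concern a connected network with $m$ edges and no degree restriction. Each takes $m\plog(m/\delta)$ operations, whatever the conductances, and fails with probability at most $\delta$.

\begin{enumerate}
\item[(L1)] One can construct a symmetric operator $Z$ with $\frac12L^+\preceq Z\preceq2L^+$, where $L^+$ is the pseudoinverse, and apply it to a vector within the same bound \citep{ks}.

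\item[(L2)] Given $M\subseteq V$, one can construct a network on $M$ whose energy is within a factor $2$ of that of the Schur complement, for all functions \citep{dkprs}.

\item[(L3)] Keep each edge independently with probability $p_e\ge\min\{1,Cc(e)d(e)\log(m/\delta)\}$, and give it conductance $c(e)/p_e$. Then all energies are preserved within a factor $2$ \citep{ss,tropp}.
\end{enumerate}

Two consequences of (L1) will be needed. First, $ZLZ$ is within a factor $4$ of $L^+$. The random projection of \citet{ss}, applied with $Z$, therefore estimates all effective resistances within a constant factor. It takes $O(\log(m/\delta))$ applications of $Z$, and then $O(\log(m/\delta))$ operations per pair.

Second, Richardson iteration with $Z$ approximates $u=G_S(x,\cdot)$ by a function $\tilde u$, vanishing off $S$, with $\cE(\tilde u-u)\le\epsilon^2\cE(u)$. This takes $O(\log(2/\epsilon))$ iterations in the grounded network. We call it a \emph{solve of accuracy $\epsilon$}.

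The accuracy can be certified. Let $L_0$ be the Laplacian of a maximum-conductance spanning tree. Each edge is at most as heavy as the tree edges joining its ends, so $L_0\preceq L\preceq m^2L_0$. For the residual $r=L(u-\tilde u)$, the number $r^\top L_0^+r$ is computable in linear time and lies between $\cE(\tilde u-u)$ and $m^2\cE(\tilde u-u)$. Solve to accuracy $\epsilon/(4m)$, accept if $r^\top L_0^+r\le\epsilon^2\cE(\tilde u)/4$, and otherwise repeat with a new $Z$. For $\epsilon\le1$, the result always has accuracy $\epsilon$, and the expected cost is $m\plog(m)\log(2/\epsilon)$.

\section{Proofs for Section~\ref{sec:alg}}

\subsection{Exact Jumps}\label{app:jump}

\begin{proof}[Proof of Lemma~\ref{lm:jump}]
Write $R=R_{S_0}(x)$. By (N1), a solve of constant accuracy gives a number $\tilde R\in[R/2,R]$.

\emph{Part (i).} Let $S_1$ consist of the states joined to $x$ within $S_0$ by paths of edges of conductance at least $1/(Nn\tilde R)$. Set the function $G_{S_0}(x,\cdot)/R$ to zero off $S_1$. Its energy can increase only on the edges from $S_1$ to $S_0\setminus S_1$, whose total conductance is at most $1/\tilde R$. Hence $R_{S_1}(x)\ge R/3$. By the triangle inequality,
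\[
 R_{S_1}(z)\le R+n\cdot Nn\tilde R\le2Nn^2R\qquad(z\in S_1).
\]

Let $u_1=G_{S_1}(x,\cdot)$ and $\gamma=\tilde R/(20n)$. By the last bound and (N1), a solve of accuracy $(Nn)^{-O(1)}$ gives $\tilde u$ with $\|\tilde u-u_1\|_\infty\le\gamma$. Then $\tilde u(x)>3n\gamma$. Since $S_1$ has at most $n-1$ other states, one of the $n$ intervals $(3i\gamma,3(i+1)\gamma)$, $0\le i<n$, contains no value of $\tilde u$. Denote it by $(a,a+3\gamma)$ and put
\[
 S=\{z\in S_1\colon\tilde u(z)\ge a+3\gamma\}.
\]
Then $x\in S$. Also $u_1\ge a+2\gamma$ on $S$, and $u_1\le a+\gamma$ off $S$. The function $u_1-G_S(x,\cdot)$ is harmonic on $S$, so it is at most $a+\gamma$. It follows that $R_S(x)\ge R/3-3n\gamma\ge R/6$ and that
\begin{equation}\label{eq:harnack}
 R/(40n)\le\gamma\le G_S(x,z)\le R_S(z)\le2Nn^2R\qquad(z\in S).
\end{equation}

\emph{Part (ii).} By \eqref{eq:harnack} and (N1), a solve of accuracy $\epsilon$ determines all probabilities \eqref{eq:exit} with relative error $(Nn)^{O(1)}\epsilon$. Draw one uniform variable and sample by inversion. Halve $\epsilon$ until the error bounds determine which of the at most $Nn$ intervals contains the variable. The draw is undecided at accuracy $\epsilon$ with probability at most $(Nn)^{O(1)}\epsilon$. So it is exact and has the stated expected cost.

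\emph{Part (iii).} Let $\omega=w/\pi=G_S(x,\cdot)G_S(z',\cdot)/G_S(x,z')$. By \eqref{eq:harnack}, both factors have supremum and energy at most $2Nn^2R$, and the denominator is at least $R/(40n)$. For any $f$ and $g$,
\[
 \cE(fg)^{1/2}\le\|f\|_\infty\cE(g)^{1/2}+\|g\|_\infty\cE(f)^{1/2}.
\]
Thus two solves of accuracy $\epsilon\le(Nn)^{-O(1)}$ give $\tilde\omega$ with $\cE(\tilde\omega-\omega)\le(Nn)^{O(1)}\epsilon^2R$. For each $i\ge0$ we can therefore compute $\omega_i$ with
\[
 \cE(\omega_i-\omega)^{1/2}\le4^{-i-1}\sqrt{\eta\gamma},
\]
at expected cost $(i+1)Nn\plog(Nn)$. Draw $i\ge1$ with probability $2^{-i}$, independently of the solves, and set
\[
 W=\pi\cdot\{\omega_0+2^i(\omega_i-\omega_{i-1})\}.
\]
Its mean telescopes to $w$. Finally, $\cE(W/\pi-\omega)^{1/2}\le(1+5\cdot2^{-i})\sqrt{\eta\gamma}/4\le\sqrt{\eta\gamma}$, and \eqref{eq:harnack} completes the proof.
\end{proof}

\subsection{The Escape Bound}\label{app:escape}

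\begin{proof}[Proof of Theorem~\ref{th:escape}]
Put $k=|A|$ and $v=Nk$. For a large enough constant $C$, let $D=\exp\{C(\log v)^{3/5}\}$. By Proposition~\ref{prop:search}, Lemma~\ref{lm:jump}(i) and the definition of $\rho_j$, the following hold whenever $2^j<2k$:
\begin{enumerate}
\item[(a)] $1/\rho_j\le DN2^j$.
\item[(b)] For any state $y$ and any $B\subsetneq\cX$ with $|B|\le2^j$, the set $S$ used by a jump from $y$ at scale $j$ satisfies $R_S(y)\ge R_B(y)/D$ with probability at least $1/2$.
\end{enumerate}

\emph{Step 1: an occupation inequality.} Let $\ell=G_A(x^{(0)},\cdot)$. Let $\nu(y)$ be the expected number of iterations that start at $y$ before time $\zeta_A$. Then $\bbE[I_A]=\nu(A)$, and $\nu(y)=0$ when $\ell(y)=0$.

Before $\zeta_A$, the path spends on average $\pi(u)\ell(u)$ steps at $u$. A jump that starts at $y$ before $\zeta_A$ and uses the set $S$ accounts on average for $\pi(u)G_{S\cap A}(y,u)$ of these steps. Different iterations cover disjoint segments. So for all $u$ and $j$,
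\begin{equation}\label{eq:occ}
 \ell(u)\ge\rho_j\sum_y\nu(y)\,\bbE_{y,j}\big[G_{S\cap A}(y,u)\big],
\end{equation}
where $\bbE_{y,j}$ averages over the set used by a jump from $y$ at scale $j$.

\emph{Step 2: levels of $\ell$.} For $a\in\{2^i\colon i\in\mathbb Z\}$, let
\[
 F_a=\{a\le\ell<2a\},\qquad A_a=\{a/2<\ell<4a\}\subseteq A .
\]
Each state lies in at most three of the $A_a$, so $\sum_a|A_a|\le3k$. Consider
\[
 g_1=\frac{(\ell-a/2)_+\wedge(a/2)}{a/2},\qquad g_2=1-\frac{(\ell-2a)_+\wedge(2a)}{2a}.
\]
The function $g_1\wedge g_2$ equals $1$ on $F_a$ and vanishes off $A_a$. By (N3) and (N4), its energy is at most $2/a+1/(2a)$. Hence
\begin{equation}\label{eq:ground}
 R_{A_a}(y)\ge a/3\qquad(y\in F_a).
\end{equation}
Fix $a$, write $d=d_{A_a}$, and set
\[
 \Gamma=128D,\quad m=\lceil(\log v)^{1/5}\rceil,\quad q=m(1+\log_2k),\quad r_i=(a/3)\Gamma^{-i}\ \ (0\le i\le m).
\]
We claim that every nonempty $F\subseteq F_a$ has a subset $F^*$ with
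\begin{equation}\label{eq:claim}
 |F^*|\ge\frac{|F|}{4qk^{1/m}},\qquad \nu(F^*)\le24DN\Gamma^m|A_a| .
\end{equation}
Steps 3 to 5 prove this claim.

\emph{Step 3: separated centers.} For $y\in F$, let $b_i(y)=\#\{y'\in F\colon d(y,y')<r_i\}$. These numbers lie between $1$ and $k$, so we can choose $i=i(y)<m$ with $b_i(y)\le k^{1/m}b_{i+1}(y)$. Classify $y$ by this $i$ and by the power of two $\beta$ with $\beta\le b_{i+1}(y)<2\beta$. There are at most $q$ classes. Take a largest class, with parameters $(i,\beta)$, and put $r=r_i$.

Let $M$ be a maximal subset of this class with pairwise distances at least $r$. The open balls of radius $r$ around $M$ cover the class. Each contains at most $2\beta k^{1/m}$ points of $F$, so
\begin{equation}\label{eq:M}
 2\beta k^{1/m}|M|\ge|F|/q .
\end{equation}

\emph{Step 4: disjoint cells.} Ground the complement of $A_a$, and take the Schur complement onto $M$ and the ground. By \eqref{eq:ground}, all its pairwise resistances are at least $r$. By Foster's theorem, its total conductance is at most $|M|/r$. So for at least half of the $u\in M$, the total conductance at $u$ is at most $4/r$. Call these centers good.

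Let $h_u(z)$ be the probability that the walk from $z$ first meets $M\cup A_a^c$ at $u$. This is the extension of least energy of the indicator of $u$, so $\cE(h_u)\le4/r$ for good $u$. The cells $B_u=\{h_u>1/2\}$ are disjoint subsets of $A_a$. The function $(2h_u-1)_+$ equals $1$ at $u$, vanishes off $B_u$, and has energy at most $16/r$. Thus
\[
 R_{B_u}(u)\ge r/16\qquad\text{for good }u .
\]
Let $O_u=\{y\in F\colon d(y,u)<r/\Gamma\}$, and let $F^*$ be the union of the $O_u$ over good $u$. These sets are disjoint and have at least $\beta$ points each. With \eqref{eq:M}, this gives the first part of \eqref{eq:claim}.

\emph{Step 5: iterations near a center.} Fix a good $u$, and choose $j$ with $|B_u|\le2^j<2|B_u|$. Let $y\in O_u$. By (N2), $d_B(y,u)<r/\Gamma$ for every $B\subseteq A_a$. The triangle inequality gives
\[
 R_{B_u}(y)\ge r/16-r/\Gamma\ge r/32 .
\]
By (b), with probability at least $1/2$ a jump from $y$ at scale $j$ uses a set $S$ with $R_S(y)\ge r/(32D)$. In that case (N3) gives $R_{S\cap B_u}(y)\ge r/(64D)=2r/\Gamma$. By (N1) and (N2),
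\[
 G_{S\cap A}(y,u)\ge G_{S\cap B_u}(y,u)\ge R_{S\cap B_u}(y)-d_{S\cap B_u}(y,u)\ge r/\Gamma\ge(a/3)\Gamma^{-m}.
\]
Insert this into \eqref{eq:occ}, and use $\ell(u)<2a$ and (a):
\[
 \nu(O_u)\le12\Gamma^m/\rho_j\le24DN\Gamma^m|B_u| .
\]
Summing over the disjoint cells gives the second part of \eqref{eq:claim}.

\emph{Step 6: conclusion.} Start with $F=F_a$ and repeatedly remove $F^*$. After at most $1+4qk^{1/m}\log k$ removals nothing is left. Summing over $a$, we obtain
\[
 \bbE[I_A]\le72\,vD\,\Gamma^m\big(1+4qk^{1/m}\log k\big).
\]
Both $\Gamma^m$ and $k^{1/m}$ are $\exp\{O((\log v)^{4/5})\}$, so $\bbE[I_A]\le\psi(v)$ if $C_2$ is large enough.

The event $\{\tau_t<\zeta_A\}$ is determined by the iterations and the path before iteration $t$. Given these, iteration $t$ has expected cost at most $1+\eta$. Summing over $t$ gives the bound on the cost.
\end{proof}

\section{Proofs for Section~\ref{sec:search}}\label{app:search}

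\begin{proof}[Proof of Lemma~\ref{lm:reduce}]
Let $H_S$ consist of the edges with an endpoint in $S$, and let $M=\{x\}\cup\partial S$. Every component of $H_S$ meets $M$. We use the results of Appendix~\ref{app:tools} on each component, with $\delta$ a suitable negative power of $n$.

\emph{A sparse network on $M$.} Apply (L2) to $H_S$ and $M$, and merge parallel edges. Estimate the effective resistances of the resulting edges. Then apply (L3), with each $p_e$ within a constant factor of its lower bound. This gives a graph $Q$ on $M$ whose energy $\cE_Q$ is within a factor $4$ of that of the Schur complement of $H_S$.

For $B\subseteq M$, Rayleigh monotonicity and Foster's theorem give $\sum_{e\subseteq B}c(e)d(e)\le|B|$ in the network being sampled. So $Q$ has $O(|B|\log n)$ edges within $B$ in expectation. By Chernoff's bound, the same holds, with a larger constant, except with probability $n^{-10|B|}$. By a union bound it holds for all $B$, except with probability at most $n^{-3}$.

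Repeatedly delete a vertex of least degree, and call it the \emph{owner} of its remaining edges. Then hand each edge owned by $x$ to its other endpoint. Every edge of $Q$ now has an owner in $\partial S$, and every vertex owns $O(\log n)$ edges.

\emph{Reducing the degrees.} Create a new vertex for each edge $e$ of $Q$. For each $y\in M$ that has edges in $Q$, build a balanced binary tree whose leaves are the vertices $e\ni y$, and make $y$ the parent of its root. Each $e$ is a leaf of two trees. For a node $s$ of a tree, give the edge to its parent the conductance
\[
 c_s=\sum_{e\text{ below }s}c_Q(e),
\]
where a leaf counts as below itself. Let $U$ be the set of all tree nodes. Let $H'$ consist of these trees and the edges of $H$ within $V\setminus S$.

The network $H'$ is connected. Tree nodes have degree at most $3$. Each vertex of $M$ loses at least one edge and gains at most one, so all degrees are at most $N$. Each leaf is within $\Delta=O(\log n)$ edges of the vertex to which its tree is attached.

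For $s\in U$, let $K(s,\cdot)$ be the law of the owner of a leaf $e$ below $s$, chosen with probability $c_Q(e)/c_s$. Each leaf lies below at most $2\Delta$ nodes. The column sums of $K$ are therefore $O(\Delta\log n)$, which proves (i).

\emph{Proof of (ii).} Let $g=Kf$, and write $\nabla_ef$ for the difference of $f$ across $e$. For a node $s$ in the tree of $y$, Jensen's inequality gives
\[
 c_s\{g(s)-f(y)\}^2\le\sum_{e\text{ below }s}c_Q(e)(\nabla_ef)^2 .
\]
If $s'$ is the parent of $s$, then $\{g(s)-g(s')\}^2\le2\{g(s)-f(y)\}^2+2\{g(s')-f(y)\}^2$. The last term vanishes if $s'=y$. Otherwise the conductances $c_s$ of the children of $s'$ sum to $c_{s'}$. Hence the energy of $g$ on the tree of $y$ is at most
\[
 4\sum_sc_s\{g(s)-f(y)\}^2\le4\Delta\sum_{e\ni y}c_Q(e)(\nabla_ef)^2 .
\]
The sum over $y$ is at most $8\Delta\,\cE_Q(f)\le32\Delta\,\cE_{H_S}(f)$. The remaining edges are unchanged, so (ii) follows.

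\emph{Proof of (iii).} Let $g$ be any function on $V'$. The ends of an edge $e$ of $Q$ are joined by a path of at most $2\Delta$ tree edges through the vertex $e$. Apply the Cauchy--Schwarz inequality along this path, multiply by $c_Q(e)$, and sum over $e$. This bounds $\cE_Q(g)$ by $2\Delta$ times the energy of $g$ on the trees.

Let $\hat g$ agree with $g$ on $V'\setminus U$ and be harmonic in $H$ on $S\setminus\{x\}$. By (N5), $\cE(\hat g)\le8\Delta\,\cE'(g)$. Now take $g=G'_{S'}(x,\cdot)/R'_{S'}(x)$. Then $\hat g(x)=1$ and $\hat g$ vanishes off $S\cup(S'\setminus U)$. If this set is not $V$, then (N1) gives (iii). If it is $V$, then (iii) is trivial.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:grow}]
We use induction on $j$. For $j=0$ we have $R_{\{x\}}(x)=1/\sum_yc(x,y)$, and \eqref{eq:cert} is Jensen's inequality. The other claims are immediate.

Let $j\ge1$. The total mass is at most $b^j$, so at most $b^j$ vertices are added because $\mu(y)\ge1$. The $b$ sets $S'$ contain $x$ and contribute at most $b\cdot jb^{j-1}$ vertices. Hence $|S|\le(j+1)b^j$.

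A vertex in the support of $\mu'K$ lies in $\partial S$, lies in $S'\setminus U$, or is joined to $S'\setminus U$ by an edge of $H$. This proves the claim on the support.

Suppose that the final set is not $V$. Then all $b$ batches are run, and none of them returns $S'=V'$. So the total mass is $b^j$. The measure $\mu'K$ charges only vertices outside the current $S$, and these have mass less than $1$. By Lemma~\ref{lm:reduce}(i), every atom of $\mu$ is at most $1+\lambda(2\lambda)^{j-1}\le(2\lambda)^j$.

Finally, let $\bar\mu'=\mu'/b^{j-1}$ in one batch. Since $Kf(x)=f(x)$, the induction hypothesis and Lemma~\ref{lm:reduce}(ii) and (iii) give
\[
 \{f(x)-\bar\mu'K(f)\}^2\le\lambda^{j-1}R'_{S'}(x)\,\cE'(Kf)\le\lambda^jR_{S\cup(S'\setminus U)}(x)\,\cE(f).
\]
The last resistance is at most that of the final set. Since $\bar\mu$ is the average of the measures $\bar\mu'K$ over the batches, convexity gives \eqref{eq:cert}.
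\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:search}]
Choose
\[
 J=\lceil\sqrt{\log v}\,\rceil,\qquad\lambda=C_0\log^2v,\qquad b=\lceil2\lambda(2k)^{1/J}\rceil,\qquad n=N(J+1)b^J .
\]
Then $b^J\le2k(4\lambda)^J$, so $\log n=O(\log C_0\cdot\log v)$. For a large enough constant $C_0$ we thus have $\lambda\ge C_3\log^2n$.

Run $\textsc{Grow}(\cX,x,J)$, using these values of $n$ and $\lambda$ throughout. By Lemma~\ref{lm:grow}, $N|S|\le n$ at every use of Lemma~\ref{lm:reduce}, as long as no use has failed. There are at most $2b^J$ uses, so all succeed with probability at least $3/4$. Suppose that they do, and let $S$ be the output.

If $S\ne\cX$, return it. The atoms of $\bar\mu$ are at most $(2\lambda/b)^J\le1/(2k)$. So \eqref{eq:conseq} gives $R_S(x)\ge R_A(x)/(4\lambda^J)$ for all $A\subsetneq\cX$ with $|A|\le k$.

If $S=\cX$, then $N|\cX|\le n$. Estimate all effective resistances $d(x,z)$ within a constant factor, with failure probability at most $1/4$. Return $\cX\setminus\{z^*\}$, where $z^*\ne x$ has the largest estimate. Its escape resistance is $d(x,z^*)$, while $R_A(x)\le d(x,z)$ for any $z\notin A$. This proves the guarantee in this case too.

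To read the adjacency list of a vertex at any level, we pass through at most $J$ stored modifications of $\cX$. With balanced search trees this costs $N\plog(v)$. A call at level $j\geq 1$ constructs $b$ networks and pushes $b$ measures through their trees. By the bounds on sizes and supports in Lemma~\ref{lm:grow}, it costs $Nb^{j+1}\plog(v)$, excluding its recursive calls. There are at most $b^{J-j}$ such calls. The total cost, including level $0$, is
\[
 Nb^{J+1}\plog(v)\le v\exp\big\{O\big(\sqrt{\log v}\,(1+\log\log v)\big)\big\}\le v\Lambda(v).
\]
In the same way, $4\lambda^J\le\Lambda(v)$ and $(J+1)b^J\le k\Lambda(v)$. If a failure makes the procedure exceed these bounds or prevents it from continuing, it stops and returns $\{x\}$.
\end{proof}

\section{Proofs for Section~\ref{sec:complexity}}\label{app:complexity}

\begin{proof}[Proof of Theorem~\ref{th:var}]
Assume that $\pi(f)=0$. The chain $(x^{(t)})$ is irreducible, because it makes an M--H step with positive probability. Its returns to a fixed state cut the run, and the path $(Y_n)$, into independent and identically distributed cycles. Let a cycle have $I$ iterations and $n^*$ M--H steps. Both have finite moments of all orders. The weights are bounded, since there are finitely many sets $S$ and Lemma~\ref{lm:jump}(iii) bounds the errors.

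The law of large numbers gives $\bar\tau=\bbE[n^*]/\bbE[I]$. It also shows that, for any function $g$ of two consecutive states, $\sum_{n<n^*}g(Y_n,Y_{n+1})$ has expectation $\bbE[n^*]$ times the stationary mean of $g$. Put $\Sigma=\sum_{n<n^*}f(Y_n)$. Then $\bbE[\Sigma]=0$, and the regenerative central limit theorem for $(Y_n)$ gives $\bbE[\Sigma^2]=\sigma^2_\mh(f)\,\bbE[n^*]$.

Let $\mathcal G$ record the states, sets and exit edges of the cycle. Given $\mathcal G$, the segments are independent, and \eqref{eq:w} is the mean occupation of a jump. So
\[
 \Sigma_W:=\sum_{t<I}\sum_zW^{(t)}(z)f(z)=\bbE[\Sigma\mid\mathcal G]+\sum_{t<I}\xi_t ,
\]
where $\xi_t=\sum_z\{W(z)-w(z)\}f(z)$ for a jump and $\xi_t=0$ otherwise. Given $\mathcal G$, the $\xi_t$ are independent and centered. Thus $\bbE[\Sigma_W]=0$. In the same way, the total weight of a cycle has mean $\bbE[n^*]$. The regenerative law of large numbers and central limit theorem give the two convergence claims, with
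\[
 \sigma^2(f)=\frac{\bbE[\Sigma_W^2]}{\bar\tau\,\bbE[n^*]},\qquad
 \bbE[\Sigma_W^2]\le\bbE[\Sigma^2]+\bbE\sum_{t<I}\xi_t^2 .
\]

To bound the last sum, let $\phi$ solve $\phi-\sP\phi=f$, so that $L\phi=\pi f$. Consider a jump from $x$ with set $S$, and let $e=(W-w)/\pi$. Then $\xi_t=\cE(\phi,e)$, and only edges that meet $S$ contribute. By the Cauchy--Schwarz inequality and Lemma~\ref{lm:jump}(iii),
\[
 \xi_t^2\le\eta\sum_{z\in S}G_S(x,z)\sum_{y\in\cN_z}c(z,y)\{\phi(y)-\phi(z)\}^2 .
\]
The double sum is the expectation, given $x$ and $S$, of the sum of $\{\phi(Y_{n+1})-\phi(Y_n)\}^2$ over the segment. The stationary mean of this squared increment is $2\cE(\phi)=\sigma^2_\mh(f)+\pi(f^2)$. Hence
\[
 \bar\tau\,\sigma^2(f)\le\sigma^2_\mh(f)+\eta\{\sigma^2_\mh(f)+\pi(f^2)\}.
\]
Since $\kappa\le1+\eta$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:oracle}]
Let $\mathcal F_t$ be generated by the first $t$ iterations and the path up to $\tau_t$. The event $\{\tau_t<n\}$ lies in $\mathcal F_t$, and iteration $t$ has conditional expected cost at most $1+\eta$. This gives the first bound.

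For the second, let $t_i=\min\{t\colon\tau_t\ge s_i\}$, which is a stopping time of $(\mathcal F_t)$. The number of iterations that start in $[s_i,s_{i+1})$ is $t_{i+1}-t_i$. If move $i$ of the scheme is a single step, this number is at most one.

Otherwise $s_i$, $A_i$ and the event $\{\tau_{t_i}<s_{i+1}\}$ are $\mathcal F_{t_i}$-measurable. Off this event the number is zero. On it, $x^{(t_i)}\in A_i$, and the number equals $I_{A_i}$ for the algorithm restarted at $x^{(t_i)}$. By Theorem~\ref{th:escape}, $\bbE[t_{i+1}-t_i\mid\mathcal F_{t_i}]\le\psi_i$ in all cases. Multiply by the indicator of $\{s_i<n\}$, take expectations, and sum over $i$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:part}]
Consider the basin scheme that takes single steps in the sets $A\in\mathcal A$ where the minimum equals $\pi(A)$, and jumps out of each other set as soon as it enters. In the long run it makes $\pi(A)$ moves per unit time in a set of the first kind, and $c(A,A^c)$ moves per unit time in a set of the second kind. Divide the inequality of Theorem~\ref{th:oracle} by $(1+\eta)n$ and let $n\to\infty$. By the ergodic theorem and bounded convergence,
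\[
 \frac1{\bar\tau}\le\sum_{A\in\mathcal A}\min\big\{\pi(A),\ \psi(N|A|)\,c(A,A^c)\big\}.
\]
Theorem~\ref{th:var} completes the proof.
\end{proof}

\end{document}
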